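# Local Search in Rounds: A Short Proof for Hitting Disks

Claude

*Autonomous unpublished manuscript*

## Abstract

Given at most $n$ points and at most $n$ disks in the plane, the hitting set problem asks for a smallest subset of the points that meets every disk. Bus, Garg, Mustafa and Ray showed that $(3,2)$-local search can be implemented so that it reaches an $(8+\epsilon)$-approximation in expected time $O(n^{2.34})$, for any fixed $\epsilon>0$. We give a short proof of a stronger bound: $(3,2)$-local search can reach an $8$-approximation in deterministic time $O(n^2\log^2 n)$, using $O(n^2)$ space on a real RAM. As in their algorithm, the search may stop before it reaches a local optimum. The main observation is that at most $8\cdot\mathrm{OPT}$ points of the solution can survive one scan of the input untouched. The proof uses only Euler's formula, Delaunay graphs and lower envelopes.

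## 1 Introduction

Let $P$ be a set of points and $\mathcal D$ a nonempty set of closed disks in the plane, with $|P|,|\mathcal D|\le n$. A *hitting set* is a subset of $P$ that meets every disk of $\mathcal D$. We assume that one exists, and write $\mathrm{OPT}$ for the smallest size of one. Computing $\mathrm{OPT}$ is NP-hard, so the question is how good an approximation can be found, and how quickly.

One line of work rounds a fractional solution by means of $\epsilon$-nets. It began with Brönnimann and Goodrich [4]. Agarwal and Pan [1] brought its running time down to near-linear, and Chan and He [6] did so deterministically. The approximation factor of these algorithms is a constant that depends on the size of the nets.

| | Quality | Time |
|---|---|---|
| Agarwal–Pan [1] | $O(1)$ | $\tilde O(n)$, randomized |
| Chan–He [6] | $O(1)$ | $\tilde O(n)$, deterministic |
| Mustafa–Ray [8] | $1+\epsilon$ | $n^{O(1/\epsilon^2)}$ |
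| Bus *et al.* [5] | $8+\epsilon$ | $\tilde O(n^{7/3})$, expected |
| This paper | $8$ | $O(n^2\log^2 n)$, deterministic |

Table 1: Hitting disks of arbitrary radii.

### 1.1 Local search.

A $(k,k-1)$-local search repeatedly replaces at most $k$ points of a hitting set by fewer points. Mustafa and Ray [8] proved that large constant values of $k$ give an approximation scheme. Bus, Garg, Mustafa and Ray [5] proved that a local optimum for $k=3$ has size at most $8\cdot\mathrm{OPT}$, and that the factor $8$ is tight. The case $k=4$ was studied further by Antunes, Mathieu and Mustafa [2].

The main result of [5] is that $(3,2)$-local search can be performed in expected time $O(n^{2.34})$. Precisely, their algorithm makes local improvements until the hitting set has size at most $(8+\epsilon)\mathrm{OPT}$, and for fixed $\epsilon$ this takes expected time $O(n^{7/3}\log^2 n)$. It starts from the solution of [1], guesses $\mathrm{OPT}$, and removes the points that lie in many disks. It then looks for improvements of large profit, in random order. This requires a structure theorem on pseudodisks, data structures for range reporting, approximate depth and shallow levels, and a dyadic count of the points that give profitable improvements. We know of no later simplification.

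### 1.2 Our Contributions.

None of the steps just listed is needed.

**Theorem 1** (Proof in Sections 2 and 3). *Given at most $n$ points and at most $n$ disks in the plane that admit a hitting set, a $(3,2)$-local search reaches a hitting set of size at most $8\cdot\mathrm{OPT}$ in deterministic time $O(n^2\log^2 n)$ and space $O(n^2)$ on a real RAM.*

This implies the main result of [5], with no $\epsilon$ and no randomization. Neither algorithm guarantees that its output is a local optimum.

The proof has two new ingredients.

- **Any improvement will do.** We scan $P$, and at each point we make improvements involving that point for as long as we can. If more than $8\cdot\mathrm{OPT}$ points of the solution survive the scan untouched, then three of them could have been replaced *at every moment of the scan*, and we would have noticed. Hence each scan shrinks the excess over $8\cdot\mathrm{OPT}$ by a factor $2/3$.
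- **Sorted lists are enough.** Since profit no longer matters, we can enumerate candidate improvements and stop at the first valid one. Only $O(n)$ candidates are examined, and they are read from lists sorted by angle.

Several ideas come from earlier work, and we give their proofs here. Comparing two solutions in a Delaunay graph is due to [8]. The count that produces the constant $8$ in Lemma 4 is that of [5, Theorem 2], slightly shortened. Also from [5] are the plan of fixing one of the two new points, the grouping of disks by the solution points they contain, the radial envelope, and the use of independent sets.

Repeated scans in a fixed order occur in the reweighting algorithm of [1], with a different analysis. Geometric decrease of the excess is familiar from local search for facility location [7]. Stopping an enumeration once a bucket fills up is the folklore device for finding a 4-cycle in quadratic time.

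## 2 Analysis of Efficiency

A *swap* for a hitting set $S$ is a pair $(X,Y)$ such that
$$X\subseteq S,\quad |X|=3,\qquad Y\subseteq P,\quad 1\le |Y|\le 2,$$
and $(S\setminus X)\cup Y$ is a hitting set. We allow $Y$ to meet $S$. In every case a swap replaces at most three points by fewer points, so it is a step of $(3,2)$-local search.

We first enlarge each disk slightly, without changing the points of $P$ that it contains, so that no point of $P$ lies on its boundary. We then discard duplicate disks. This takes $O(n^2)$ time.

### Preparing for the algorithm.

We need two standard facts.

**Lemma 1.** *Let $Z$ be a finite list of points of $P$, where repeated points count as different vertices. There is a planar graph on $Z$ in which the vertices inside any $D\in\mathcal D$ induce a connected subgraph.*

*Proof.* Perturb the vertices into general position without moving any of them across the boundary of a disk of $\mathcal D$. Take the Delaunay graph, which joins two vertices if they lie on the boundary of a disk with no vertex in its interior. This graph is planar.

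Given vertices $a,b\in D$, shrink $D$ to a disk $D'\subseteq D$ with $a$ and $b$ on its boundary. We find an $a$–$b$ path in $D'$ by induction on the number of vertices interior to $D'$. If there are none, $ab$ is an edge. If $c$ is one, shrink $D'$ towards $a$ until its boundary reaches $c$, and do the same towards $b$. Both new disks have fewer interior vertices, so they contain paths from $a$ to $c$ and from $c$ to $b$. $\square$

A *wedge at $s$* is the set of points whose polar angle about $s$ lies in a given subinterval of $[0,2\pi)$. The point $s$ itself is given angle $0$.

**Lemma 2.** *Let $K$ be the intersection of $k\ge1$ disks of $\mathcal D$ that contain a point $s\in P$. In $O(k\log(k+1))$ time we can partition the plane into $O(k)$ wedges at $s$, in angular order, and find for each wedge $W$ one of these disks, $D_W$, such that $K\cap W=D_W\cap W$.*

*Proof.* Let $f_D(\theta)$ be the distance from $s$ to the boundary of $D$ in direction $\theta\in[0,2\pi)$. These functions are continuous. Any two agree at most twice, because two circles meet at most twice. The lower envelope of $k$ such functions has at most $2k-1$ pieces and can be computed in $O(k\log(k+1))$ time by divide and conquer [3, 9]. Each piece gives a wedge and its disk. $\square$

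### The Algorithm.

The algorithm works in rounds. The set $A\subseteq S$ consists of the points that the current round has not yet touched.

> **Algorithm 1.**
>
> $S\leftarrow P$
>
> **repeat** $\lfloor\log_{3/2}n\rfloor+1$ times (each repetition is a *round*):
>
> &emsp; $A\leftarrow S$
>
> &emsp; **for** each $p\in P$:
>
> &emsp;&emsp; **while** $S$ has a swap $(X,Y)$ with $X\subseteq A$ and $p\in Y$:
>
> &emsp;&emsp;&emsp; $S\leftarrow(S\setminus X)\cup Y$ and $A\leftarrow A\setminus(X\cup Y)$
>
> **return** $S$

For each disk $D$ we keep $D\cap S$ in a balanced search tree. Whenever $D\cap S$ is a single point $s\in A$, we also keep an array $\Lambda(D)$ of the points of $P\cap D$, sorted by polar angle about $s$.

### Analysis of the Algorithm.

**Lemma 3.** *Given these data and a point $p\in P$, in $O(n\log n)$ time we can find a swap $(X,Y)$ with $X\subseteq A$ and $p\in Y$, or decide that there is none.*

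*Proof.* For $U\subseteq A$ with $1\le|U|\le3$, let $K(U)$ be the intersection of the disks $D\in\mathcal D$ with $D\cap S=U$ and $p\notin D$. If there are no such disks, $K(U)$ is the whole plane. For a triple $X\subseteq A$ and a point $q\in P$, possibly equal to $p$,
$$(X,\{p,q\})\text{ is a swap}\iff q\in K(U)\text{ for all nonempty }U\subseteq X. \tag{1}$$
Indeed, the disks defining these regions are exactly those missed by $(S\setminus X)\cup\{p\}$.

Sort these disks into groups according to $U$, and apply Lemma 2 to each nonempty group, with any point of $U$ as the apex. The groups are disjoint, so this takes $O(n\log n)$ time. We can now do two things.

- *Test (1) in $O(\log n)$ time.* For each of the seven sets $U$, binary searches find its group and the wedge $W$ containing $q$. It remains to check whether $q\in D_W$.
- *List $P\cap K(\{s\})$ for $s\in A$.* The points of this set in a wedge $W$ form a contiguous block of $\Lambda(D_W)$, which binary search locates. If the group is empty, we list all of $P$. Over all $s\in A$, the cost is $O(n\log n)$ plus $O(1)$ per point listed.

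Give each $q\in P$ an empty bucket $L(q)$. For each $s\in A$ in turn, list the points $q\in P\cap K(\{s\})$. As each $q$ is listed, add $s$ to $L(q)$, and test (1) for all triples $X\subseteq L(q)$ that contain $s$. Stop at the first success.

If $(X,\{p,q\})$ is a swap with $X\subseteq A$, then by (1) all three points of $X$ enter $L(q)$, unless we succeed earlier. So the procedure is correct.

We claim that it stops as soon as a bucket $L(q)$ has $13$ points, if not before. Take the planar graph of Lemma 1 on $L(q)$. Choose a vertex of degree at most $5$ and delete it together with its neighbors. Do this once more, and choose a remaining vertex. The three chosen vertices form an independent set $X$.

Let $D$ be a disk with $D\cap S\subseteq X$. Then $D\cap S=D\cap L(q)$ is nonempty, connected and independent, so it is a single point $s\in L(q)$. Either $p\in D$, or $q\in K(\{s\})\subseteq D$. Thus $(X,\{p,q\})$ is a swap, which proves the claim.

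So at most $12n+1$ points are listed in all, and each causes $O(1)$ tests. $\square$

**Running time:** Each swap removes at least three points from $A$. A round therefore makes at most $n/3$ successful searches and at most $n$ unsuccessful ones. Each takes $O(n\log n)$ time, as does updating all the sets $D\cap S$ after a swap.

We build $\Lambda(D)$, in $O(n\log n)$ time, at the first moment of the round at which $D\cap S=\{s\}$ for some $s\in A$. Suppose that later in the round $D\cap S=\{s'\}$ with $s'\in A$. Since $A$ only shrinks, $s'$ was already in $S$ at the earlier moment, and so $s'=s$. Hence each array is built at most once per round.

A round thus takes $O(n^2\log n)$ time, and Algorithm 1 takes $O(n^2\log^2 n)$ time and $O(n^2)$ space.

## 3 Analysis of Quality

In the next lemma, $A$ need not be a hitting set, and the swap does not depend on $S$. This is what allows us to apply it to a whole round at once.

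**Lemma 4.** *If $A\subseteq P$ and $|A|>8\cdot\mathrm{OPT}$, then there is a pair $(X,Y)$ with $X\subseteq A$ that is a swap for every hitting set $S\supseteq A$.*

*Proof.* Let $R$ be an optimal hitting set and let $r=|R|\ge1$. Take the planar graph of Lemma 1 on the disjoint union of $A$, colored blue, and $R$, colored red. For $a\in A$, let $N(a)$ be the set of its red neighbors.

Suppose that $b$ blue vertices have $|N(a)|\ge3$. A bipartite planar graph has at most twice as many edges as vertices, so $3b\le2(b+r)$, that is, $b\le2r$. Hence more than $6r$ blue vertices have $|N(a)|\le2$.

Let $H$ be the simple graph on $R$ whose edges are the sets $N(a)$ of size two. It is planar, since each edge can be drawn through its own blue vertex. Let $\mathcal Y$ consist of the edges of $H$ and the singletons of its isolated vertices. By Euler's formula, $|\mathcal Y|\le3r$. Every $N(a)$ of size at most two is contained in a member of $\mathcal Y$. So there are a triple $X\subseteq A$ and a set $Y\in\mathcal Y$ with $N(a)\subseteq Y$ for all $a\in X$.

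Let $S\supseteq A$ be a hitting set and let $D\in\mathcal D$. If $D$ misses $X$, it meets $S\setminus X$. Otherwise $D$ contains a blue vertex, and it also contains a red one because $R$ is a hitting set. By connectivity, it contains a blue vertex $a$ together with some $y\in N(a)$. If $a\notin X$, then $a\in S\setminus X$. If $a\in X$, then $y\in Y$. In all cases $D$ meets $(S\setminus X)\cup Y$. $\square$

**Lemma 5.** *If a round starts with $S=S_0$ and ends with $S=S_1$, then*
$$|S_1|-8\cdot\mathrm{OPT}\ \le\ \tfrac23\,\bigl(|S_0|-8\cdot\mathrm{OPT}\bigr).$$

*Proof.* Let $A_1$ be the value of $A$ at the end of the round. Throughout the round, $A_1\subseteq A\subseteq S$. If $|A_1|>8\cdot\mathrm{OPT}$, then Lemma 4 gives a pair $(X,Y)$ with $X\subseteq A_1$ that is a swap for $S$ at every moment of the round. The **while** loop for a point $p\in Y$ could then not have ended. Hence $|A_1|\le8\cdot\mathrm{OPT}$.

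The set $S\setminus A$ starts empty. Each swap removes at least three points from $A$ and adds at most two to $S\setminus A$. Therefore
$$|S_1|\ \le\ |A_1|+\tfrac23\bigl(|S_0|-|A_1|\bigr)\ \le\ \tfrac23|S_0|+\tfrac83\,\mathrm{OPT}.\qquad\square$$

*Proof of Theorem 1.* The set $S$ is always a hitting set, and it changes only by swaps. By Lemma 5, after $t=\lfloor\log_{3/2}n\rfloor+1$ rounds the integer $|S|-8\cdot\mathrm{OPT}$ is at most $(2/3)^t n<1$. Thus $|S|\le8\cdot\mathrm{OPT}$. The time and space bounds were proved in Section 2. $\square$
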